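# A minimax theorem for the parity problem in arbitrary even delta-matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax theorem of Geelen, Iwata and Murota for linear delta-matroid parity involves the strong-map distance from the given delta-matroid to a direct sum. We ask whether the theorem needs linearity. As stated it does, since it fails for a matroid on 32 elements. However, it holds for every even delta-matroid, and so for every matroid, once distance is measured by comparing greedy solutions. This general formula is not a good characterization. The direct sum can be formed from minors of the given delta-matroid. For linear delta-matroids we recover the original theorem with this extra property, which answers a question of its authors on eulerian delta-matroids.

## 1. Introduction

Matroid parity requires exponentially many queries in the oracle model [11,14]. For linear matroids, on the other hand, Lovász [14,15] found a minimax relation and an efficient algorithm. Minimax relations have since been proved under other hypotheses, each of which controls the double circuits of the matroid [6,16].

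Geelen, Iwata and Murota [9] extended the theory to linear delta-matroids, and in doing so gave the relation a new form. Their dual solution is a second delta-matroid. It earns one unit for each odd component, and pays its distance, measured by strong maps, from the given one. This statement makes sense without any representation. Nor do the oracle lower bounds rule it out, because a bound on the distance need not have a short proof. Is the relation true for all even delta-matroids?

In this paper we show that the answer depends on the distance. With strong maps it is negative, even for matroids, and even if arbitrary chains of elementary strong maps are allowed. We then define the *greedy distance* of two delta-matroids as the largest number of elements on which their optimal solutions differ, over all generic linear objectives. The pairs at greedy distance one are precisely the pairs related by an elementary strong map. With this distance the relation holds for every even delta-matroid.

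The proof gives a structure theorem. Merge lines into larger blocks for as long as the optimal value is unchanged. If that value is positive, the blocks carry a unique optimal dual solution with odd summands, and these summands are minors of the given delta-matroid.

The general theorem implies the linear one by a change of coordinates within the blocks. Consequently, in the theorem of [9], the dual solution can be kept in any class that contains the given linear delta-matroid and is closed under minors and direct sums. For eulerian delta-matroids this was left open in [9, Section 4.3].

## 2. Preliminaries

### 2.1. Delta-matroids

We follow the terminology of [9]. A *delta-matroid* $\mathbf M=(V,\mathcal F)$ has a nonempty family $\mathcal F$ of *feasible* subsets of a finite set $V$. It is required that, whenever $F,F'\in\mathcal F$ and $x\in F\triangle F'$, some $y\in F\triangle F'$ satisfies $F\triangle\{x,y\}\in\mathcal F$. It is *even* if all feasible sets have the same parity. We identify a matroid with its family of bases. *Twisting* by $X$ replaces each $F$ by $F\triangle X$.

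For $U\subseteq V$ and $H\subseteq V\setminus U$, the family $\{X\subseteq U\mid X\cup H\in\mathcal F\}$, if nonempty, is a delta-matroid on $U$, called a *minor* of $\mathbf M$. A delta-matroid is *linear* if it is a twist of the family of sets that index nonsingular principal submatrices of a skew-symmetric matrix with zero diagonal.

We need two standard facts.

- A nonempty set family is a delta-matroid if and only if every edge of the convex hull of its incidence vectors joins two sets that differ in at most two elements [1].
- The feasible sets of minimum size are the bases of a matroid [3].

Suppose that a delta-matroid $\mathbf M^+$ on $V\cup Z$ has $\mathbf M$ and $\mathbf N$ as its minors on $V$ for $H=\emptyset$ and $H=Z$, respectively. Then $\mathbf N$ is a *strong map* of $\mathbf M$, and $\operatorname{dist}(\mathbf M,\mathbf N)$ is the least possible $|Z|$. A strong map at distance one is *elementary*. Two delta-matroids at distance $k$ are joined by a chain of at most $k$ elementary strong maps [9, proof of Lemma 3.1].

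Let $\Pi$ be a partition of $V$ into *blocks*. Blocks of size two are called *lines*, but we allow any size. A set $X$ is *odd on* a block if it contains an odd number of its elements. Let $\delta_\Pi(X)$ count the blocks on which $X$ is odd. The *delta-parity problem* asks for
$$\delta(\mathbf M,\Pi)=\min\{\delta_\Pi(F)\mid F\in\mathcal F\},$$
and a feasible set attaining the minimum is *optimal*.

We call a delta-matroid *odd-sized* if all its feasible sets have odd size. Let $\operatorname{odd}(\mathbf M,\Pi)$ be the largest number of odd-sized summands in a direct sum decomposition of $\mathbf M$ whose ground sets are unions of blocks. The theorem of [9] states that, for linear $\mathbf M$ and a partition $\Pi$ into lines,
$$\delta(\mathbf M,\Pi)=\max\{\operatorname{odd}(\mathbf M^\circ,\Pi)-\operatorname{dist}(\mathbf M,\mathbf M^\circ)\},\tag{1}$$
where $\mathbf M^\circ$ ranges over the linear strong maps of $\mathbf M$.

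### 2.2. Valuations

For $a,b\in\mathbb Z^E$, a *step from $a$ to $b$* is a signed unit vector $s$ with $\|a+s-b\|_1<\|a-b\|_1$. Let $f:\mathbb Z^E\to\mathbb R\cup\{\infty\}$ have a finite nonempty domain $\operatorname{dom}f=\{a\mid f(a)<\infty\}$. We call $f$ *M-convex* if, for all $a,b\in\operatorname{dom}f$ and every step $s$ from $a$ to $b$, there is a step $s'$ from $a+s$ to $b$ with
$$f(a+s+s')+f(b-s-s')\le f(a)+f(b).$$
This property is clearly preserved by direct sums, by adding a linear function, and by restriction to a box. We also use the following result.

**Theorem 2.1** (Kobayashi, Murota and Tanaka [13]). *If $f$ is M-convex and $(E_1,\dots,E_m)$ is a partition of $E$, then $z\mapsto\min\{f(a)\mid a(E_i)=z_i\text{ for all }i\}$ is M-convex.*

A *valuation* on $V$ is an M-convex function with domain in $\{0,1\}^V$, regarded as a set function (compare [7]). Its domain is an even delta-matroid. Conversely, by the simultaneous exchange theorem of Wenzel [19], the *indicator* of an even delta-matroid, which is $0$ on the feasible sets and $\infty$ elsewhere, is a valuation.

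Given a partition $\Lambda$, the *pattern* of a set is the collection of blocks on which it is odd.

**Lemma 2.1.** *Let $\omega$ be a valuation on $V$ and $\Lambda$ a partition of $V$.*

1. *The function $S\mapsto\min\{\omega(F)\mid F\text{ has pattern }S\}$ is a valuation on $\Lambda$.*
2. *If $U$ is a union of blocks, then $\varphi(X,t)=\min\{\omega(F)\mid F\cap U=X,\ \delta_\Lambda(F\setminus U)=t\}$ is M-convex on $\mathbb Z^U\times\mathbb Z$.*

**Proof.** For each block add a new coordinate that takes the values $0,-2,\dots,-2|V|$ at no cost. The resulting function is M-convex. Sum each block with its new coordinate, using Theorem 2.1, and restrict to $\{0,1\}^\Lambda$. This proves the first part. For the second, split $U$ into singleton blocks, apply the first part, and sum the coordinates outside $U$. □

We use the M-convexity of $\varphi$ in two forms. Let $(X,t)$ and $(X',t')$ lie in its domain, and put $\sigma=\varphi(X,t)+\varphi(X',t')$.

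**(E1)** If $t=t'$ and $x\in X\triangle X'$, then some $y\in (X\triangle X')\setminus\{x\}$ satisfies $\varphi(X\triangle\{x,y\},t)+\varphi(X'\triangle\{x,y\},t)\le\sigma$.

**(E2)** If $t=t'+1$, then some $y\in X\triangle X'$ satisfies $\varphi(X\triangle\{y\},t')+\varphi(X'\triangle\{y\},t)\le\sigma$.

## 3. The greedy distance

Call $w\in\mathbb R^V$ *generic* if distinct subsets of $V$ have distinct weights. For such $w$, let $g_{\mathbf M}(w)$ be the feasible set of minimum weight. It is found by the greedy algorithm [2]. Every feasible set $F$ arises in this way, by taking $w$ negative on $F$ and positive elsewhere. The *greedy distance* of two delta-matroids on $V$ is
$$\gamma(\mathbf M,\mathbf N)=\max\{\,|g_{\mathbf M}(w)\triangle g_{\mathbf N}(w)|\ \mid\ w\text{ generic}\}.$$
This is a metric, and it is additive over direct sums. Every feasible set of either delta-matroid differs in at most $\gamma(\mathbf M,\mathbf N)$ elements from a feasible set of the other.

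**Lemma 3.1.** *We have $\gamma(\mathbf M,\mathbf N)=1$ if and only if $\operatorname{dist}(\mathbf M,\mathbf N)=1$. Hence $\gamma\le\operatorname{dist}$ for every pair related by a strong map.*

**Proof.** Consider the family consisting of the feasible sets $F$ of $\mathbf M$ and the sets $G\cup\{z\}$ with $G$ feasible in $\mathbf N$. In its convex hull, $F$ and $G\cup\{z\}$ are adjacent exactly when $F=g_{\mathbf M}(w)$ and $G=g_{\mathbf N}(w)$ for some generic $w$. All other edges are edges of the polytope of $\mathbf M$ or of $\mathbf N$. Thus the family is a delta-matroid if and only if $\gamma(\mathbf M,\mathbf N)\le1$. The last assertion follows from the triangle inequality along a chain. □

**Lemma 3.2.** *Any two delta-matroids on $V$ satisfy $\delta(\mathbf M,\Pi)\ge\delta(\mathbf N,\Pi)-\gamma(\mathbf M,\mathbf N)\ge\operatorname{odd}(\mathbf N,\Pi)-\gamma(\mathbf M,\mathbf N)$.*

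**Proof.** Changing one element of a set changes $\delta_\Pi$ by one, which gives the first inequality. A feasible set of $\mathbf N$ is odd on at least one block of each odd-sized summand, which gives the second. □

Our main result is that this bound is attained.

**Theorem 3.1.** *For every even delta-matroid $\mathbf M$ and every partition $\Pi$ of its ground set,*
$$\delta(\mathbf M,\Pi)=\max\{\operatorname{odd}(\mathbf M^\circ,\Pi)-\gamma(\mathbf M,\mathbf M^\circ)\},\tag{2}$$
*where $\mathbf M^\circ$ ranges over the delta-matroids on the same ground set. The maximum is attained by a direct sum of minors of $\mathbf M$.*

A partition $\Lambda$ is *irreducible* for $\mathbf M$ if $\delta(\mathbf M,\Lambda)\ge1$ and, for any two distinct blocks, some optimal set is odd on both. Theorem 3.1 is a consequence of the following description of irreducible partitions.

**Theorem 3.2.** *Let $\Lambda=\{V_1,\dots,V_p\}$ be irreducible for an even delta-matroid $\mathbf M$, and put $d=\delta(\mathbf M,\Lambda)$. There is exactly one direct sum $\mathbf M^\circ=\mathbf M_1\oplus\dots\oplus\mathbf M_p$ of odd-sized delta-matroids on the blocks such that $\gamma(\mathbf M,\mathbf M^\circ)\le p-d$. This inequality is an equality, and each $\mathbf M_i$ is a minor of $\mathbf M$.*

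We call $\mathbf M^\circ$ the *centre* of $(\mathbf M,\Lambda)$.

**Proof of Theorem 3.1 from Theorem 3.2.** Put $d=\delta(\mathbf M,\Pi)$. If $d=0$, take $\mathbf M^\circ=\mathbf M$. Otherwise, start from $\Pi$ and merge pairs of blocks for as long as the optimal value remains $d$. Let $\Lambda$ be the result.

Merging two blocks lowers $\delta_\Lambda(F)$ by two if $F$ is odd on both, and leaves it unchanged otherwise. Moreover, $\delta_\Lambda(F)\equiv d\pmod 2$ for every feasible $F$. Since any further merge lowers the optimal value, $\Lambda$ is irreducible. Its centre satisfies $\operatorname{odd}(\mathbf M^\circ,\Pi)-\gamma(\mathbf M,\mathbf M^\circ)\ge p-(p-d)=d$. Now apply Lemma 3.2. □

The next two theorems compare (2) with (1).

**Theorem 3.3.** *In Theorem 3.2, suppose that $\mathbf M$ is linear. Then $\mathbf M^\circ$ is a linear strong map of $\mathbf M$ and $\operatorname{dist}(\mathbf M,\mathbf M^\circ)=p-d$. Consequently, the maximum in (1) is attained by a direct sum of minors of $\mathbf M$.*

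**Theorem 3.4.** *There is a matroid $\mathbf M$ on 32 elements, with a partition $\Pi$ into lines, such that $\delta(\mathbf M,\Pi)=2$, while $\operatorname{odd}(\mathbf M^\circ,\Pi)-k\le1$ for every delta-matroid $\mathbf M^\circ$ obtained from $\mathbf M$ by $k$ elementary strong maps. In particular, (1) fails for $\mathbf M$, even if $\mathbf M^\circ$ ranges over all its strong maps.*

Theorems 3.2 and 3.3 are proved in Section 5, and Theorem 3.4 in Section 6.

Formula (2) is not a good characterization, as an upper bound on $\gamma$ is a statement about all weights. This is unavoidable, since in the oracle examples of [11,14] even certifying optimality takes exponentially many queries. Note also that the formula would be a tautology if we asked only that each feasible set of $\mathbf M$ be near some feasible set of $\mathbf M^\circ$: one could take all sets that are odd on every block. The content of Theorem 3.2 is that the approximation holds for all weights at once, by minors, and for every irreducible partition. This is what allows us to deduce the linear theorem.

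## 4. Applications and related problems

### 4.1. Matroid parity

Let $\nu(\mathbf M,\Pi)$ be the largest number of lines in an independent set of a matroid $\mathbf M$. For matroids $\mathbf M$ and $\mathbf N$ on $V$, let $\kappa(\mathbf M,\mathbf N)$ be the largest number of elements that the greedy algorithm accepts in $\mathbf M$ and rejects in $\mathbf N$, over all orderings of $V$.

**Corollary 4.1.** *For every matroid $\mathbf M$ and every partition $\Pi$ into lines,*
$$\nu(\mathbf M,\Pi)=\min\Big\{\kappa(\mathbf M,\mathbf N_1\oplus\dots\oplus\mathbf N_p)+\sum_{i=1}^p\Big\lfloor\frac{\operatorname{rank}\mathbf N_i}{2}\Big\rfloor\Big\},$$
*where the $\mathbf N_i$ are matroids whose ground sets partition $V$ into unions of lines. They may be chosen to be minors of $\mathbf M$.*

**Proof.** We have $2\nu=\operatorname{rank}\mathbf M-\delta(\mathbf M,\Pi)$ and $\gamma(\mathbf M,\mathbf N)=2\kappa(\mathbf M,\mathbf N)+\operatorname{rank}\mathbf N-\operatorname{rank}\mathbf M$. Substitute these into (2). □

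In the formula of Lovász, $\mathbf N_i$ is represented by the vectors of the $i$th part modulo a subspace $K$, and the first term is $\dim K$. At most $\dim K$ vectors of an ordering can be independent of their predecessors and yet dependent on them modulo $K$. Thus $\kappa\le\dim K$, and $\kappa$ takes the place of a subspace that need not exist in general.

### 4.2. The intersection problem

**Corollary 4.2.** *Two even delta-matroids $\mathbf M'$ and $\mathbf M''$ on $V$ have no common feasible set if and only if there are a partition of $V$ into $p$ parts and delta-matroids $\mathbf N',\mathbf N''$ such that:*

1. *$\mathbf N'$ and $\mathbf N''$ are direct sums of even delta-matroids on the parts;*
2. *their feasible sets have opposite parities on every part;*
3. *$\gamma(\mathbf M',\mathbf N')+\gamma(\mathbf M'',\mathbf N'')<p$.*

**Proof.** Feasible sets of $\mathbf N'$ and $\mathbf N''$ differ in at least $p$ elements, so the condition is sufficient. Conversely, form $\mathbf M'\oplus\mathbf M''$ on two copies of $V$, with the two copies of each element as a line. If there is no common feasible set, then $d\ge1$. Take the centre of an irreducible partition as in the proof of Theorem 3.1. Minors of a direct sum are direct sums, so the centre has the form $\mathbf N'\oplus\mathbf N''$. Finally, $\gamma$ is additive. □

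### 4.3. Eulerian delta-matroids

Consider a connected digraph, with loops and parallel arcs allowed, in which each vertex has indegree and outdegree two. At each vertex choose one of the two pairings of entering with leaving arcs. Record an euler tour by the set of vertices at which it uses the chosen pairing. These sets form an *eulerian* delta-matroid, which is linear (see [9, Section 4.3]).

**Corollary 4.3.** *If $\mathbf M$ is eulerian, then the maximum in (1) is attained by an eulerian delta-matroid.*

**Proof.** By Theorem 3.3, it suffices to show that the class is closed under minors and direct sums. A minor is obtained by splitting off the vertices outside $U$ according to the pairings prescribed by $H$. For the direct sum of two digraphs, choose an arc $(a,b)$ in one and an arc $(a',b')$ in the other, and replace them by $(a,b')$ and $(a',b)$. □

We do not claim that the delta-matroid $\mathbf M^+$ realizing the distance is eulerian.

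### 4.4. Binary delta-matroids

The *elementary projection* $\mathbf M'|u$ is obtained by removing an element $u$ from every feasible set of $\mathbf M'$. Every binary delta-matroid, even or not, is an elementary projection of an even delta-matroid [9, Lemma 4.1].

**Corollary 4.4.** *Formula (2) holds for every elementary projection of an even delta-matroid.*

**Proof.** Let $\mathbf M=\mathbf M'|u$ with $\mathbf M'$ even, and let $\Pi'$ be $\Pi$ together with the block $\{u\}$. Then $\delta(\mathbf M',\Pi')-\delta(\mathbf M,\Pi)$ is $0$ or $1$. Twisting $\mathbf M'$ by $\{u\}$ changes the parity of this number and preserves $\mathbf M$, so we may assume that it is $1$.

Take $\mathbf N$ attaining (2) for $(\mathbf M',\Pi')$. Passing to $\mathbf N|u$ loses at most one odd-sized summand. Giving $u$ a weight near zero shows that $\gamma(\mathbf M,\mathbf N|u)\le\gamma(\mathbf M',\mathbf N)$. Hence $\mathbf N|u$ attains the bound of Lemma 3.2. □

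## 5. Proof of the structure theorem

Let $\mathbf M=(V,\mathcal F)$, $\Lambda$, $p$ and $d$ be as in Theorem 3.2. Optimality refers to $\Lambda$ throughout.

A set $H\subseteq V\setminus V_i$ is *$i$-tight* if $H=F\setminus V_i$ for an optimal set $F$ that is odd on $V_i$. Such sets exist by irreducibility. Write $\mathbf M_H$ for the minor $\{X\subseteq V_i\mid X\cup H\in\mathcal F\}$. Since $\delta_\Lambda(H)=d-1$, this minor is odd-sized, and all the sets $X\cup H$ are optimal.

### 5.1. The centre

**Lemma 5.1.** *The minor $\mathbf M_H$ is the same for all $i$-tight sets $H$.*

**Proof.** The graph of a polytope is connected. It therefore suffices to compare two sets $H,H^*$ that are adjacent in the convex hull of the $i$-tight sets. Choose $c\in\mathbb R^V$, zero on $V_i$, whose minimum $m$ over the $i$-tight sets is attained exactly at $H$ and $H^*$. Choose $j\ne i$ such that $Y=H\cap V_j$ and $Y^*=H^*\cap V_j$ are distinct.

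Apply Lemma 2.1 with $U=V_i\cup V_j$ to the indicator of $\mathbf M$ plus $c$. We write the resulting function as $\varphi(X,Z,t)$, with $X\subseteq V_i$ and $Z\subseteq V_j$. On its domain $t\ge d-2$, and if $t=d-2$ then both $X$ and $Z$ are odd.

The optimal sets that are odd on $V_i$ give rise to two types of points of the domain:

- *type 1*, with $X$ odd, $Z$ even and $t=d-1$;
- *type 2*, with $t=d-2$.

On these points $\varphi\ge m$. Equality holds exactly at the points arising from $X\cup H$ with $X\in\mathbf M_H$, and from $X\cup H^*$ with $X\in\mathbf M_{H^*}$.

Points of type 2 exist by irreducibility. Let $m'\ge m$ be the minimum of $\varphi$ on them, and let $\mathcal P$ be the set of pairs $(X,Z)$ attaining it.

**Claim 5.1.** *If $(X,Z)$ and $(X',Z')$ lie in $\mathcal P$, then so does $(X',Z)$.*

Apply (E1) to the two points, with some $x\in X\triangle X'$. The element $y$ lies in $V_i$, because both new points have $t=d-2$ and so are odd on $V_i$. Their values are at least $m'$ and sum to at most $2m'$. Thus $(X\triangle\{x,y\},Z)\in\mathcal P$, and the claim follows by induction on $|X\triangle X'|$.

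**Claim 5.2.** *Suppose that $(X,Z,d-1)$ has type 1 and value $m$, and that $(X',Z')\in\mathcal P$. Then some $y\in Z\triangle Z'$ satisfies $(X,Z\triangle\{y\})\in\mathcal P$ and $\varphi(X',Z'\triangle\{y\},d-1)=m$.*

Apply (E2). The new point with $t=d-2$ is odd on both blocks, so $y\in V_j$. The two new points have types 2 and 1, and their values sum to at most $m'+m$. Hence these values are $m'$ and $m$, which proves the claim.

Now take $X\in\mathbf M_H$ and $X^*\in\mathbf M_{H^*}$. Some pair of $\mathcal P$ has first entry $X^*$. Indeed, if $Y^*$ is odd, then $m'=m$ and $(X^*,Y^*)\in\mathcal P$. If $Y^*$ is even, we use Claim 5.2.

Suppose first that $Y$ is odd. Then $m'=m$ and $(X,Y)\in\mathcal P$. By Claim 5.1, $\varphi(X^*,Y,d-2)=m$.

Suppose next that $Y$ is even. Claim 5.2 gives $y\in V_j$ with $(X,Y\triangle\{y\})\in\mathcal P$, and then Claim 5.1 gives $(X^*,Y\triangle\{y\})\in\mathcal P$. Apply Claim 5.2 to $(X,Y,d-1)$ and this last pair. The element it provides can only be $y$, so $\varphi(X^*,Y,d-1)=m$.

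In either case we have a point of type 1 or 2, with value $m$, whose first two entries are $X^*$ and $Y$. As $Y\ne Y^*$, it arises from $X^*\cup H$. Therefore $X^*\in\mathbf M_H$. By symmetry, $\mathbf M_H=\mathbf M_{H^*}$. □

We denote this common minor by $\mathbf M_i$, and put $\mathbf M^\circ=\mathbf M_1\oplus\dots\oplus\mathbf M_p$.

### 5.2. The distance to the centre

We bound $\gamma(\mathbf M,\mathbf M^\circ)$ by eliminating one block at a time. Elimination produces nonlinear weights, so we formulate the induction for valuations.

Let $\omega$ be a valuation on $V$. Define $d$, optimal sets and $i$-tight sets with respect to the delta-matroid $\operatorname{dom}\omega$. Let $\mathbf M_1,\dots,\mathbf M_p$ be odd-sized delta-matroids on the blocks. We say that $\omega$ is *centred at* $\mathbf M^\circ=\mathbf M_1\oplus\dots\oplus\mathbf M_p$ if the following hold for each $i$.

**(C1)** Some optimal set is odd on $V_i$.

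**(C2)** For each $i$-tight $H$, the function $X\mapsto\omega(X\cup H)$ on the subsets of $V_i$ is the indicator of $\mathbf M_i$ plus a real constant.

Call $w$ *$\omega$-generic* if it is generic and $\omega+w$ takes distinct values on $\operatorname{dom}\omega$. For such $w$, let $D(w)=F\triangle G$, where $F$ minimizes $\omega+w$ and $G=g_{\mathbf M^\circ}(w)$.

**Lemma 5.2.** *If $\omega$ is centred at $\mathbf M^\circ$, then $|D(w)|\le p-d$ for every $\omega$-generic $w$.*

**Proof.** We use induction on $p$. Note that $d\ge1$ by (C1). If $p=1$, then $d=1$, and (C2) gives $F=G$. Let $p\ge2$.

**Claim 5.3.** *If $|D(w)\cap V_l|\le1$ for some $l$, then $|D(w)|\le p-d$.*

Put $U=V\setminus V_l$. For $t\in\{0,1\}$, define
$$\varphi(X,t)=\min\{\omega(X\cup Y)+w(Y)\mid Y\subseteq V_l,\ |Y|\equiv t \pmod 2\}.$$
This function is M-convex by Lemma 2.1. Let $s\in\{0,1\}$ be least such that $\omega'=\varphi(\cdot,s)$ is not identically infinite. By (E1), $\omega'$ is a valuation on $U$. The restriction of $w$ to $U$ is $\omega'$-generic.

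We first show that, for each $i\ne l$, some optimal set is odd on $V_i$ and has parity $s$ on $V_l$. If $s=1$, this is (C1). Suppose that $s=0$, and let $S$ be the pattern of an optimal set that is odd on $V_i$. We may assume that $V_l\in S$. By Lemma 2.1, the patterns form an even delta-matroid, and some pattern omits $V_l$. Hence $S\triangle\{V_l,V_k\}$ is a pattern for some $k\ne l$. Since $|S|$ is minimum, $V_k\notin S$. The new pattern therefore has size $d$, contains $V_i$ and omits $V_l$, as required.

It follows that $\omega'$ has optimal value $d-s$ and satisfies (C1). To check (C2), let $H$ be $i$-tight for $\omega'$, and let $Y\subseteq V_l$ have parity $s$. Then $\delta_\Lambda(H\cup Y)=d-1$. So either $X\mapsto\omega(X\cup H\cup Y)$ is identically infinite, or $H\cup Y$ is $i$-tight for $\omega$. Minimizing over $Y$ gives (C2) for $\omega'$.

Thus $\omega'$ is centred at $\bigoplus_{i\ne l}\mathbf M_i$. By induction, the minimizer $X_0$ of $\omega'+w$ satisfies
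$$|X_0\triangle(G\cap U)|\le(p-1)-(d-s).\tag{3}$$

Let $t\in\{0,1\}$ be the parity of $|F\cap V_l|$. Then $t\ge s$, and $F\cap U$ minimizes $\varphi(\cdot,t)+w$. Since $G$ is odd on $V_l$, the hypothesis of the claim gives $|D(w)\cap V_l|=1-t$. If $t=s$, then $F\cap U=X_0$, and the claim follows from (3).

Otherwise $t=1$ and $s=0$. Apply (E2) to $(F\cap U,1)$ and $(X_0,0)$. The exchange preserves the total $w$-weight of the two sets, so the new sets are again minimizers for their respective values of the last coordinate. As $X_0$ is unique, $(F\cap U)\triangle\{y\}=X_0$. Now (3) gives $|D(w)|\le p-d$, and the claim is proved.

The weights that are not $\omega$-generic form a finite arrangement of hyperplanes, and $D(w)$ is constant on each chamber.

**Claim 5.4.** *The sets $D(w)$ of two adjacent chambers differ in at most two elements.*

Take a point $w_0$ of their common wall that lies on only one hyperplane. The minimizers $F,F'$ of the two chambers both minimize $\omega+w_0$. If $F\ne F'$, then by M-convexity some $F\triangle\{x,y\}$ with $x\ne y$ is also a minimizer.

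The hyperplanes on which $F$ ties with $F'$ and with $F\triangle\{x,y\}$ both contain $w_0$, so they coincide. Hence $F\triangle F'=\{x,y\}$, and this pair is the support of the normal vector of the wall. The same argument applies to the indicator of $\mathbf M^\circ$. Thus each of $F$ and $G$ either stays fixed or changes by one and the same pair, which proves the claim.

Call a chamber *good* if $|D(w)|\le p-d$ on it. To find one, take an optimal set $F$ that is odd on $V_1$. Choose $w$ very negative on $F$ and very positive elsewhere, so that $F$ minimizes $\omega+w$. By (C2), $F\cap V_1$ is feasible in $\mathbf M_1$, and so it equals $G\cap V_1$. This chamber is good by Claim 5.3.

On a chamber adjacent to a good one, Claim 5.4 gives
$$|D(w)|\le p-d+2\le p+1<2p.$$
Some block therefore contains at most one element of $D(w)$, and Claim 5.3 shows that this chamber is good too. The adjacency graph of the chambers is connected, so all chambers are good. □

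**Proof of Theorem 3.2.** By Lemma 5.1, the indicator of $\mathbf M$ is centred at $\mathbf M^\circ$. Lemma 5.2 gives $\gamma(\mathbf M,\mathbf M^\circ)\le p-d$, and Lemma 3.2 gives equality.

For uniqueness, let $\mathbf N_1\oplus\dots\oplus\mathbf N_p$ be another direct sum with the stated properties. Fix an $i$-tight set $H$ and a generic weight $w_i$ on $V_i$. Extend $w_i$ to a generic weight $w$ that is very negative on $H$ and very positive on the other elements outside $V_i$. Then $g_{\mathbf M}(w)=H\cup g_{\mathbf M_i}(w_i)$.

This set is even on $p-d$ blocks, and on each of them it differs from the greedy solution of $\bigoplus_j\mathbf N_j$. So the two solutions agree on $V_i$. Thus $g_{\mathbf N_i}(w_i)=g_{\mathbf M_i}(w_i)$ for every $w_i$, and $\mathbf N_i=\mathbf M_i$. □

### 5.3. Linear delta-matroids

We prove Theorem 3.3 by changing coordinates until the centre has a single feasible set.

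Over any field, let $W$ have basis $\{e_v,e_v^*\mid v\in V\}$ and quadratic form $q(\sum a_ve_v+b_ve_v^*)=\sum a_vb_v$. Write $\langle\cdot,\cdot\rangle$ for the associated bilinear form, and put $n=|V|$. A *Lagrangian* is an $n$-dimensional subspace on which $q$ vanishes. The following facts are classical [4].

- Every Lagrangian is its own orthogonal complement.
- The Lagrangians fall into two families, with $L$ and $L'$ in the same family exactly when $n-\dim(L\cap L')$ is even.
- The isometries act transitively on the Lagrangians, and each of them either preserves or interchanges the two families.

For $X\subseteq V$, let $T_X$ be the span of the $e_v$ with $v\in X$ and the $e_v^*$ with $v\notin X$. Define
$$\mathbf M(L)=\{X\subseteq V\mid L\cap T_X=0\}.$$
The Lagrangians complementary to $T_\emptyset$ are the graphs of the skew-symmetric matrices $A$ with zero diagonal. For such a graph, $L\cap T_X$ is isomorphic to the kernel of $A[X]$. Interchanging $e_v$ and $e_v^*$ twists by $\{v\}$. Together with the next claim, which shows that $\mathbf M(L)$ is nonempty, this identifies the linear delta-matroids with the families $\mathbf M(L)$. The parity of the feasible sets is determined by the family of $L$.

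**Claim 5.5.** *For each $X$, some $F\in\mathbf M(L)$ satisfies $|F\triangle X|\le\dim(L\cap T_X)$. Hence, if all feasible sets differ from $G$ in at most $k$ elements, then $\dim(L\cap T_{V\setminus G})\ge n-k$.*

**Proof.** Suppose that $u\in L\cap T_X$ has a nonzero component at $v$. Every vector of $L\cap T_{X\triangle\{v\}}$ is orthogonal to $u$, and so has zero component at $v$. Thus $L\cap T_{X\triangle\{v\}}$ is a proper subspace of $L\cap T_X$, and the first assertion follows by induction. For the second, take $X=V\setminus G$. □

Let $W_U$ be the subspace of $W$ belonging to $U\subseteq V$. For $H\subseteq V\setminus U$, we form $T_H$ inside $W_{V\setminus U}$. If $L\cap T_H=0$, let $L/H$ be the projection of $L\cap(W_U\oplus T_H)$ to $W_U$. The projection is injective, $q$ vanishes on its image, and this image has dimension at least $|U|$. So $L/H$ is a Lagrangian of $W_U$, and it represents the minor on $U$ given by $H$. That minor is nonempty precisely when $L\cap T_H=0$.

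Now let $\mathbf M=\mathbf M(L)$. A *local isometry* at $V_j$ is an isometry $h$ of $W_{V_j}$ that preserves the two families, extended by the identity on the other blocks. For $H\subseteq V\setminus V_j$, the Lagrangian $(hL)/H$ is defined exactly when $L/H$ is, and then it equals $h(L/H)$. Consequently $\mathbf M(hL)$ and $\mathbf M(L)$ have the same patterns and the same $j$-tight sets. In particular, $\Lambda$ remains irreducible and $d$ is unchanged.

**Claim 5.6.** *The Lagrangian $L_j=L/H$ is the same for all $j$-tight sets $H$.*

**Proof.** Fix $H$ and a set $X\in\mathbf M(L/H)$. Choose an isometry $h$ of $W_{V_j}$ taking $L/H$ to $T_{V_j\setminus X}$. Both of these are complementary to $T_X$, so they lie in the same family, and $h$ is local.

Let $H'$ be another $j$-tight set. By Lemma 5.1, applied to $\mathbf M(hL)$, the only feasible set of $\mathbf M(h(L/H'))$ is $X$. Claim 5.5 with $k=0$ gives $h(L/H')=T_{V_j\setminus X}$. Hence $L/H'=L/H$. □

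**Claim 5.7.** *Applying a local isometry $h$ at $V_j$ replaces $L_j$ by $hL_j$, and leaves $L_i$ unchanged for $i\ne j$.*

**Proof.** The first statement was noted above. For the second, take an optimal set $F$ that is odd on both blocks. Put $U=V_i\cup V_j$ and $H=F\setminus U$. Every feasible set of $\mathbf M(L/H)$ is odd on both blocks.

After twisting by $F\cap U$, the space $L/H$ is the graph of a matrix. A nonzero entry in a position $(x,y)\in V_i\times V_j$ would make $(F\cap U)\triangle\{x,y\}$ feasible, and this set is even on both blocks. Hence $L/H=L'\oplus L''$, with $L'\subseteq W_{V_i}$ and $L''\subseteq W_{V_j}$.

For $Y\in\mathbf M(L'')$, the set $H\cup Y$ is $i$-tight and $L/(H\cup Y)=L'$. So $L_i=L'$. The same reasoning applies to $(hL)/H=L'\oplus hL''$. □

**Proof of Theorem 3.3.** Put $L^\circ=L_1\oplus\dots\oplus L_p$, so that $\mathbf M^\circ=\mathbf M(L^\circ)$. Choose a feasible set $G$ of $\mathbf M^\circ$. As in Claim 5.6, for each $i$ there is a local isometry taking $L_i$ to $T_{V_i\setminus G}$. Let $h$ be their product.

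By Claim 5.7, the centre of $\mathbf M(hL)$ has $G$ as its only feasible set. By Theorem 3.2, every feasible set of $\mathbf M(hL)$ differs from $G$ in at most $p-d$ elements. Claim 5.5 now gives
$$\dim(L\cap L^\circ)=\dim(hL\cap T_{V\setminus G})\ge n-(p-d).$$

Put $K=L\cap L^\circ$. The bilinear form pairs $L/K$ and $L^\circ/K$ nondegenerately. Choose vectors $u_z\in L$ and $u_z^\circ\in L^\circ$ that represent dual bases, indexed by a new set $Z$ with $|Z|\le p-d$. Then
$$L^+=K+\operatorname{span}\{u_z+e_z^*,\ u_z^\circ-e_z\mid z\in Z\}$$
is a Lagrangian on $V\cup Z$. Its minors on $V$ are represented by $L^+/\emptyset=L$ and $L^+/Z=L^\circ$. Therefore $\operatorname{dist}(\mathbf M,\mathbf M^\circ)\le p-d$, with equality by Lemma 3.1 and Theorem 3.2. The last assertion follows as in the proof of Theorem 3.1. □

## 6. A matroid for which strong maps do not suffice

In this section we prove Theorem 3.4. We arrange seven obstructions of Vámos type so that no elementary quotient increases $\delta$. Their complements do the same for lifts.

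Let $E=I\cup\{a,b\}\cup P$, where $I=\{1,\dots,7\}$ and $P$ is the point set of a Fano plane. Thus $|E|=16$. Choose six distinct lines $P_2,\dots,P_7$ of that plane, and put
$$A_1=(I\setminus\{1\})\cup\{a,b\},\qquad A_s=(I\setminus\{1,s\})\cup P_s\quad(2\le s\le7).$$
These sets have size eight, and any two of them differ in six elements. Any two of the fourteen sets $A_s$ and $E\setminus A_s$ therefore differ in at least six elements.

For each $s$, choose distinct $\alpha_s,\beta_s\in E\setminus(I\cup A_s)$. Let $\mathcal D_s$ consist of $A_s$, its subsets of size seven, and the two sets $A_s\cup\{\alpha_s\}$ and $A_s\cup\{\beta_s\}$. Let $\mathcal D$ consist of the members of all the $\mathcal D_s$ and their complements. A set that differs from some $A_s$ in exactly three elements is not in $\mathcal D$. In particular, $I\notin\mathcal D$.

Define $\rho_0(A)=\min\{2|A|,\,|A|+7,\,16\}$. Put $\rho(A)=\rho_0(A)-1$ for $A\in\mathcal D$, and $\rho(A)=\rho_0(A)$ otherwise. Then
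$$\rho(E\setminus A)=\rho(A)+16-2|A|.\tag{4}$$

**Claim 6.1.** *The function $\rho$ is submodular and nondecreasing.*

**Proof.** We check that
$$\rho(X\cup\{x\})+\rho(X\cup\{y\})\ge\rho(X)+\rho(X\cup\{x,y\})$$
for distinct $x,y\notin X$. The four sets differ pairwise in at most two elements. So those lying in $\mathcal D$ all belong to one $\mathcal D_s$, or all have their complements in one $\mathcal D_s$. By (4), we may assume the former.

The inequality holds for $\rho_0$, with slack one when $|X|$ is 6 or 8. We need only consider the cases in which a set on the left lies in $\mathcal D_s$. If $|X|=7$, that set is $A_s$, and $X\in\mathcal D_s$ compensates. If $|X|$ is 6 or 8, the slack compensates for one such set. If there are two, then their union or their intersection is $A_s$, which compensates for the other.

Finally, $\rho(E\setminus\{x\})=\rho(E)$ for every $x$, so submodularity implies that $\rho$ is nondecreasing. □

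Let $V=E\times\{0,1\}$ and $V_A=A\times\{0,1\}$, and let $\Pi$ consist of the lines $V_{\{x\}}$. The function
$$r(X)=\min_{A\subseteq E}\{\rho(A)+|X\setminus V_A|\}$$
is the rank function of a matroid $\mathbf M$, and $r(V_A)=\rho(A)$ [10]. By (4), the dual matroid also has rank $\rho(A)$ on $V_A$.

The rank of $\mathbf M$ is 16. Any eight lines are dependent, whereas $V_I$ is independent. Thus $\delta(\mathbf M,\Pi)=2$. For every nonempty proper subset $A$ of $E$ we have $\rho(A)>|A|$, so $V_A$ is not a separator, by (4). Hence $\operatorname{odd}(\mathbf M,\Pi)=0$.

**Claim 6.2.** *Consider an extension of $\mathbf M$, or of its dual, by an element $z$. If $V_A$ spans $z$ for every seven-element set $A\notin\mathcal D$, then $z$ is a loop.*

**Proof.** Let $\mathcal C$ be the family of sets $A$ such that $V_A$ spans $z$. It is closed under taking supersets. By submodularity, it contains $A\cap B$ whenever it contains $A$ and $B$ and they form a *modular pair*, that is, $\rho(A)+\rho(B)=\rho(A\cup B)+\rho(A\cap B)$.

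The set $A_s\cup\{\alpha_s\}$ has a seven-element subset that differs from $A_s$ in three elements, so it lies in $\mathcal C$. The same holds for $A_s\cup\{\beta_s\}$. These two sets form a modular pair, as $15+15=16+14$. Hence $A_s\in\mathcal C$.

Put $I_s=\{s,\dots,7\}$, so that $I_1=I\in\mathcal C$. We have $A_s\cap I_s=I_{s+1}$ and $A_s\cup I_s=A_s\cup\{s\}\notin\mathcal D$. This pair is modular, as $14+2(8-s)=16+2(7-s)$. By induction, $I_8=\emptyset$ lies in $\mathcal C$. □

**Claim 6.3.** *Every elementary strong map $\mathbf N$ of $\mathbf M$ satisfies $\delta(\mathbf N,\Pi)\le2$.*

**Proof.** Suppose not, and let $\mathbf M^+$ on $V\cup\{z\}$ realize the strong map. By Lemma 3.1, every feasible set of $\mathbf N$ has size 15, 16 or 17. Moreover, an optimal base of $\mathbf M$ differs in at most one element from a feasible set of $\mathbf N$. These two sets are distinct, so $\mathbf N$ has a feasible set of size 15 or 17.

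Twisting by $V$ preserves $\delta_\Pi$ and replaces $\mathbf M$ by its dual. We may therefore assume that the size is 15. The feasible sets of $\mathbf M^+$ of minimum size, which is 16, then form an extension of $\mathbf M$ or of its dual in which $z$ is not a loop.

By Claim 6.2, there is a seven-element set $A$ for which $V_A\cup\{z\}$ is independent. Extend it to a base $V_A\cup\{z,v\}$. Then $V_A\cup\{v\}$ is feasible in $\mathbf N$ and is odd on only one line, a contradiction. □

**Proof of Theorem 3.4.** If $k=0$, then $\operatorname{odd}(\mathbf M^\circ,\Pi)=0$. Let $k\ge1$. By Claim 6.3, the optimal value after the first map is at most two. By Lemmas 3.1 and 3.2, each later map raises it by at most one. Hence $\operatorname{odd}(\mathbf M^\circ,\Pi)\le\delta(\mathbf M^\circ,\Pi)\le k+1$. □

## 7. Related work

The greedy distance is the Demyanov metric of convex geometry [5], applied to delta-matroid polytopes with the $\ell_1$ norm. Irreducible partitions play the part that factor-critical components play in matching theory. A nonalgorithmic proof of (1), by means of mixed skew-symmetric matrices, is due to Geelen and Iwata [8].

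For direct sums of explicitly given even delta-matroids, Kazda, Kolmogorov and Rolínek [12] gave a blossom algorithm. Mömke [17] obtained laminar parity certificates for the weighted version of such systems. He also uses the parity operation of Lemma 2.1.

Wang and Yan [18] showed that counting the odd components of a single minor, with a penalty for the elements removed, does not give a minimax formula for the partition problem, even for eulerian delta-matroids. This is consistent with Theorem 3.3, in which a separate minor is taken for each block. For the particular problem of finding two compatible euler tours, a graphic minimax theorem appears in [20]. Corollary 4.3 applies to any partition of an eulerian delta-matroid into lines.

We do not know whether (2) holds for delta-matroids outside the scope of Theorem 3.1 and Corollary 4.4.
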